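# A Short Proof that Safe Groupings Resist Learned Links

Claude

*Autonomous unpublished manuscript*

**Abstract** A bipartite graph of private associations can be published by keeping its edges intact and hiding, within groups, which entity occupies which node. The main security theorem for this method, due to Cormode, Srivastava, Yu and Zhang, concerns an attacker who sees a safe $(k,\ell)$-grouped graph and knows $r<\min(k,\ell)$ true edges. It says that this attacker learns no more than a $(k-r,\ell-r)^{*(r,r)}$-grouped graph would reveal. The original proof is an induction over the known edges, resting on a counting lemma for pairs of groups.

We give a direct proof in the same possible-worlds model, using neither the induction nor the lemma. The accompanying bound on guessing a link follows from exchanging two entities: $k-r$ events that are equally likely and mutually exclusive each have probability at most $1/(k-r)$.

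**Keywords** Privacy · Bipartite graph · Safe grouping · Possible worlds

## 1 Introduction

Consider a pharmacy that wants to share its sales records without disclosing who bought what. Cormode, Srivastava, Yu and Zhang [3] proposed that it divide the customers into groups of at least $k$ and the products into groups of at least $\ell$. It then releases the purchase graph with each node marked only by its group. The grouping is *safe* if members of a group never share a neighbor.

A reader of this release may already know a few purchases, such as her own, and may use them to locate some customers and products in the graph. Theorem 2 of [3] shows that the damage does not spread: the other entities remain hidden, in slightly smaller groups. This is the central privacy guarantee for safe groupings, and it is the theorem we reprove.

### 1.1 Our Contributions

The argument in [3] has three stages. A lemma bounds the number of edges between two groups and divides by the number of ways to place a pair of entities. The lemma is then applied to the cases that arise when some groups are singletons. Finally, an induction reveals the known edges one at a time, updates four grouping parameters, and returns to the lemma.

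Our proof rests on one observation: *whether an assignment of entities to nodes agrees with the known edges depends only on where it puts their endpoints.* Fixing the positions of these endpoints gives the statement about grouped graphs in one step. Exchanging two other entities gives the probability bound in one step. Neither step uses the other, and no edges or placements are counted.

The bound is proved directly for the attacker's own conditional probability, so the static lemma of [3] becomes a special case instead of a prerequisite. The idea of isolating the endpoints is from [3], and exchange arguments are standard. What we contribute is the shorter route.

**Outline.** Section 2 fixes the model, and Section 3 states and proves the theorem. Section 4 records what the same exchange gives under weaker hypotheses. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

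The definitions in this section follow [3], in lighter notation.

### 2.1 Graph Model

The data is a finite bipartite graph $G=(V,W,E)$ with $E\subseteq V\times W$. The members of $V\cup W$ are called *entities*.

**Definition 1** A *grouping* partitions each of $V$ and $W$ into *groups*.

- It is a *$(k,\ell)$-grouping* if groups in $V$ have size at least $k$ and groups in $W$ have size at least $\ell$.
- It is a *$(k,\ell)^{*(p,q)}$-grouping* if it becomes a $(k,\ell)$-grouping after deleting at most $p$ entities of $V$ and at most $q$ entities of $W$.
- It is *safe* if no two members of one group have a common neighbor.

**Definition 2** To form the *grouped graph*, the data owner chooses a secret bijection $F$ from the entities to a set of anonymous *nodes*. The owner publishes the edges $E'=\{(F(v),F(w)):(v,w)\in E\}$ and, for each group $A$, the pair of sets $(A,F(A))$.

A *possible world* of the grouped graph is a bijection $f$ from entities to nodes with $f(A)=F(A)$ for every group $A$. The world $f$ *links* $v$ to $w$ if $(f(v),f(w))\in E'$.

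Safety says that no two nodes of a set $F(A)$ have a common neighbor in $E'$. Under a safe grouping, therefore, no world links two members of one group to the same entity.

### 2.2 Privacy Goals

**Definition 3** In a *learned link attack*, the attacker holds the grouped graph and a set $K\subseteq E$ of true edges. A possible world is *consistent* if it links every pair in $K$. The attacker can *deduce* a statement if it holds in every consistent world. The probability $\Pr$ of a statement is the fraction of consistent worlds in which it holds.

The true world $F$ is consistent, so this fraction is defined. The case $K=\emptyset$ is the *static attack*.

Theorem 2 of [3] speaks informally of what an attacker can infer. Definition 3 makes this precise using the possible-worlds reasoning of [3, Section 4.3]. As there, the node names, the entity attributes and the choice of groups are assumed to give no further evidence about $F$. The known edges convey only that they are present.

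## 3 Security of Safe Groupings

Part (a) below is Theorem 2 of [3]. Part (b) is the numerical guarantee that [3] attaches to it through its Lemma 1.

**Theorem 1** *Suppose an attacker holds a safe $(k,\ell)$-grouped graph of $G$ and a set $K$ of $r<\min(k,\ell)$ true edges. Let $S$ be the set of endpoints of these edges.*

*(a) The consistent worlds split into classes, each of which is the set of all possible worlds of a safe $(k-r,\ell-r)^{*(r,r)}$-grouped graph. In particular, there is such a grouped graph $G^*$ of $G$ from which a static attacker can deduce everything that this attacker can.*

*(b) For $v\in V$ and $w\in W$, the probability that $v$ is linked to $w$ is at most $1/(k-r)$ if $v\notin S$, and at most $1/(\ell-r)$ if $w\notin S$.*

*Proof* Every pair in $K$ has both ends in $S$. Hence

$$\text{whether a world is consistent depends only on its restriction to } S. \tag{1}$$

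(a) Classify the consistent worlds by their restriction to $S$. By (1), the class of $f$ consists of *all* worlds that agree with $f$ on $S$. These are exactly the possible worlds of the grouped graph obtained by moving each $s\in S$, with the node $f(s)$, to a group of its own. The new groups lie inside old ones, so they are safe. They form a $(k-r,\ell-r)^{*(r,r)}$-grouping because $S$ has at most $r$ members on each side. Let $G^*$ be the grouped graph given by $f=F$. All its worlds are consistent, so whatever holds in every consistent world holds in every world of $G^*$.

(b) Let $v\notin S$ lie in the group $A$, and let $u\in A\setminus S$. By (1), exchanging the nodes assigned to $u$ and $v$ is a bijection of the set of consistent worlds onto itself. It takes the worlds that link $v$ to $w$ onto those that link $u$ to $w$. So the events "$u$ is linked to $w$", for $u\in A\setminus S$, are equally likely. By safety they are disjoint. Hence

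$$\Pr[v\text{ is linked to }w]\;\le\;\frac1{|A\setminus S|}\;\le\;\frac1{k-r}.$$

The case $w\notin S$ is the same with the sides reversed. $\square$

Part (a) covers probabilistic inference as well as deduction. If we additionally tell the attacker which class contains the true world, her distribution becomes uniform on the worlds of $G^*$. Even with this help, she is exactly in the position of a static attacker on $G^*$.

When neither $v$ nor $w$ is in $S$, part (b) gives the bound $1/(\max(k,\ell)-r)$. At $r=0$ this is the static bound of [3, Lemma 1]. The next example shows that the bound is attained for every $r<\min(k,\ell)$.

*Example 1* Assume $k\ge\ell$, reversing the sides if necessary. Let $V=\{v_1,\dots,v_k\}$ and $W=\{w_1,\dots,w_\ell\}$ each be a single group, with edges $(v_i,w_i)$ for $i\le\ell$. This grouping is safe. Let $K$ consist of the first $r<\ell$ edges.

In each consistent world, $w_\ell$ has exactly one neighbor. It is not one of $v_1,\dots,v_r$, since these are already linked elsewhere and no node has degree above one. The $k-r$ disjoint, equally likely events in the proof therefore cover all consistent worlds. So $v_\ell$ is linked to $w_\ell$ with probability exactly $1/(k-r)$. $\square$

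Pairs with both ends in $S$ must be excluded from (b). As [3, Example 6] shows, two known edges can expose a third edge between their endpoints with certainty.

## 4 One-Sided Safety and Other Knowledge

The proof of (b) uses safety in only one group, and it uses the known edges only through (1). It therefore gives the following at no extra cost.

**Corollary 1** *In any grouped graph, let $A\subseteq V$ be a group in which no two members have a common neighbor. Let $S$ be any set of entities. Give the possible worlds any distribution in which the probability of a world depends only on its restriction to $S$. Then for all $v\in A\setminus S$ and $w\in W$, the probability that $v$ is linked to $w$ is at most $1/|A\setminus S|$.*

*Proof* Exchanging the nodes of two members of $A\setminus S$ preserves the probability of a world. So the events "$u$ is linked to $w$", for $u\in A\setminus S$, are again equally likely and disjoint. $\square$

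The attacker may thus know any number of edges and non-edges within $S$, and even the degrees or exact nodes of its members. The bound depends only on how many members of the target's group remain outside $S$.

*Example 2* Suppose that only the customers $V$ are safely grouped, in groups of size at least $k$. Suppose the attacker knows the node of every product, together with $r<k$ purchases. Take $S$ to consist of $W$ and the customers in those purchases, and take the uniform distribution on the worlds that agree with this knowledge. Any other customer is then linked to any given product with probability at most $1/(k-r)$. This includes the $(k,1)$-groupings discussed in [3, Section 4.6], for which the hypothesis $r<\min(k,\ell)$ would permit only $r=0$. $\square$

## 5 Related Work

The closest work is that of Cormode *et al.* [3], which contains the model, the theorem and the only earlier proof of it that we know. That proof already places the endpoints of known edges in singleton groups, notes that splitting groups preserves safety, and appeals to symmetry within a group. Our part (a) performs their splitting all at once. Our part (b) departs from their argument by using safety as disjointness of events, where they use it to bound the edge density between two groups. This is why the bound needs no passage through a refined grouping. Bhagat *et al.* [2] carry grouping and a similar safety condition over to social network data, with related guarantees against the inference of interactions.

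Treating all consistent worlds as equally likely is the random worlds approach of Bacchus *et al.* [1]. Martin *et al.* [6] use it to compute the worst-case disclosure from bucketized tables when the attacker knows a bounded number of implications. For anonymous communication, Infeld [4] studies how anonymity by partitions survives the identification of a user, a phenomenon similar to part (a).

The model has known limits. Kifer [5] shows that an attacker can defeat random worlds guarantees by learning correlations from the published data. Wong *et al.* [7] show that knowledge of the anonymization algorithm can also leak information. Such attackers can tell members of a group apart, and they fall outside both the original theorem and ours.

## 6 Concluding Remarks

The security of safe groupings against learned links comes down to two facts. Entities untouched by the known links can be exchanged within their group, and at most one member of a group is linked to any given entity. The first fact gives the reduction to a slightly finer grouping, and the two together give the bound on guessing a link. A natural next question is how the bound degrades on real data, where public attributes make the members of a group only approximately exchangeable.
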